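# Sign-Based Optimizers Are Suboptimal on Convex Problems: Tight Rates Under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** SignSGD, Lion and Muon find stationary points at the optimal rate under heavy-tailed noise, while Adam in its classical tuning does not. Training, however, is judged by the loss. We determine, up to logarithmic factors, the worst-case loss of these optimizers on smooth convex problems whose gradient noise has a finite $p$th moment. After $T$ samples it is $T^{-\frac{p-1}{2p-1}}$, under the best constant choice of learning rate, momentum, weight decay and batch size. Projected Adam attains $T^{-\frac{p-1}{p}}$ on the same problems, so the ranking is reversed. With finite variance, the known $\epsilon^{-3}$ sample complexity of Lion and Muon is therefore tight, although $\epsilon^{-2}$ is achievable. The proof builds a convex function on which unbiased noise replaces all the energy that momentum dissipates.

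**Keywords:** heavy-tailed noise, sign-based methods, Lion and Muon, convex optimization, lower bounds

## 1 Introduction

SignSGD (Bernstein et al., 2018), Lion (Chen et al., 2023), Muon (Jordan et al., 2024) and Muonlight (Liu et al., 2025) discard the magnitude of the momentum and keep its sign. Yu et al. (2026a) proposed heavy-tailed noise as the reason they can outperform Adam. They proved that all four reach the optimal stationarity rate $T^{-\frac{p-1}{3p-2}}$, and later asked whether AdamW can match it (Yu et al., 2026b). Jin et al. (2026) showed that Adam with its classical moment parameters is suboptimal for every $p<2$.

These results concern gradient norms, whereas the experiments that motivate them compare losses. The basic setting in which the loss can be controlled is smooth convex optimization. There, with finite variance, the dimension-free guarantee for sign methods is $T^{-1/3}$ (Mokhtari et al., 2020; Kovalev, 2025), short of the optimal $T^{-1/2}$. Its proof requires the momentum to be an accurate gradient estimate at every step. SGD needs no such accuracy, so the proof might simply be loose.

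> **Do sign-based optimizers reduce the loss at the optimal rate, and does their advantage over Adam under heavy-tailed noise extend to the loss?**

In the worst case, both answers are no. Write $L$, $\sigma$ and $D$ for the smoothness, noise level and radius. Our contributions are as follows.

- We prove that SignSGD, Lion, Muon and Muonlight need
$$\widetilde\Omega\Big(\frac{LD^2}{\epsilon}\Big[1+\Big(\frac{\sigma D}{\epsilon}\Big)^{\frac p{p-1}}\Big]\Big)$$
samples to reach excess loss $\epsilon$. This holds for every constant tuning, batch size and output rule. With weight decay, a matching upper bound holds in all parameters.
- We obtain a polynomial separation from projected Adam for every $p\in(1,2]$. Adam needs only $O\big(LD^2/\epsilon+(\sigma D/\epsilon)^{\frac p{p-1}}\big)$ samples. It pays the sum of the optimization and estimation costs, and sign methods pay their product.
- We introduce a method for embedding a nonconvex, noise-driven mechanism into one fixed smooth convex function, using oscillators at all dyadic scales.

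## 2 Related Work

**Heavy-tailed noise.** The exponent $(p-1)/p$ is the classical minimax exponent for convex problems (Nemirovski and Yudin, 1983). Liu (2026) showed that AdaGrad attains it on bounded domains. For stationarity, matching upper and lower bounds for Muon are due to Hübler et al. (2026), Zhang and Lin (2026) and, with finite variance, Tao et al. (2026).

**Sign-based methods on convex problems.** With weight decay, these methods are stochastic Frank–Wolfe methods (Pethick et al., 2025). Our upper bound is the argument of Mokhtari et al. (2020) and Kovalev (2025) with a $p$th-moment inequality. Karimireddy et al. (2019) gave counterexamples for SignSGD without momentum. Parshakova et al. (2026) and Lai et al. (2026) gave nonsmooth counterexamples for Muon with fixed momentum. The loss gap certified by Parshakova et al. is $1-\beta$, which vanishes when momentum is tuned to the horizon. We know of no earlier tight lower bound on the loss in the smooth convex setting.

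**Ideas we use.** Realizing a periodic orbit by convex interpolation follows Goujaud et al. (2023) and rests on Taylor et al. (2017). Skewed noise is the device of Karimireddy et al. (2019), and the energy view of Lion is due to Chen et al. (2024). Rotating gradients appear in Tao et al. (2026), and noise-driven uphill motion in Jin et al. (2026). The diagonal reduction for Muon appears in Parshakova et al. (2026).

## 3 Vector Sign Optimizers: SignSGD and Lion

Proofs for this section are in Appendices A and B.

### 3.1 Notations and Assumptions

We write $\|x\|_l^2=\sum_i l_ix_i^2$ and set $\operatorname{sign}(0)=0$. The letters $c,C$ denote positive absolute constants. Fix $p\in(1,2]$, $L,D>0$, $\sigma\ge0$, a horizon $T\ge2$ and a batch size $B\ge1$.

**Assumption 1a (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable. It attains its minimum $f^*$ at some $x_*$, and $\|x_*\|_\infty,\|x_1\|_\infty\le D$.

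**Assumption 2a (Smoothness).** For some positive vector $l$ with $\|l\|_1\le L$ and all $x,x'$,
$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|x'-x\|_l^2 .$$

**Assumption 3a (Unbiasedness).** Given the past, the samples $g_t^1,\dots,g_t^B$ are i.i.d. with mean $\nabla f(x_t)$. Their average is $g_t=\nabla f(x_t)+\xi_t$.

**Assumption 4a (Heavy-tailed noise).** Given the past, $\mathbb E|g^b_{t,i}-\nabla_if(x_t)|^p\le\sigma_i^p$ for every $i$, where $\sum_i\sigma_i\le\sigma$.

Assumptions 2a–4a are those of Yu et al. (2026a) without the gradient-dependent terms. We study
$$M_t=\beta M_{t-1}+g_t,\qquad x_{t+1}=qx_t-\eta\operatorname{sign}(M_t+\kappa g_t),\qquad M_0=0.\tag{1}$$
A *tuning* is any choice of $\eta>0$, $\beta\in[0,1)$, $\kappa\ge0$ and $q=1-\eta\lambda\in[0,1]$, where $\lambda$ is the weight decay. It may depend on $p,L,D,\sigma,T,B$.

SignSGD with momentum is the case $\kappa=0$. Lion with $0<\beta_1\le\beta_2<1$ is the case $\beta=\beta_2$, $\kappa=\frac{\beta_2-\beta_1}{\beta_1(1-\beta_2)}$.

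### 3.2 Convergence Theory for SignSGD and Lion

Define
$$\mathcal E=\min\Big\{LD^2,\ \frac{LD^2}T+\frac{(LD^2)^{\frac{p-1}{2p-1}}(\sigma D)^{\frac p{2p-1}}}{(BT)^{\frac{p-1}{2p-1}}}\Big\}.$$

**Theorem 1 (Lower bound).** Fix any tuning, and any rule that computes an output $\hat x$ from $x_1$ and the samples seen in $T$ steps of (1). There is an instance of dimension at most $T^C$ satisfying Assumptions 1a–4a on which
$$\mathbb Ef(\hat x)-f^*\ge\frac{\mathcal E}{(C\log T)^C}.$$
The same holds if the iterates are clipped to $[-D,D]^d$.

**Theorem 2 (Upper bound).** For every $\kappa\in[0,2]$ there are $\eta,\beta,q$ such that $\mathbb Ef(x_{T+1})-f^*\le C\mathcal E\log T$ on every instance satisfying Assumptions 1a–4a.

Theorem 1 covers the last iterate, the best iterate and all averages. For $\sigma=0$ it also shows that momentum cannot improve the exponent of the $1/T$ rate.

**Remark (Scope).** The hyperparameters are constant during a run and the buffer starts at zero. The hard instance depends on the tuning. Its noise law depends on the past, as the assumptions of Yu et al. (2026a) allow. The power of the logarithm is large, so the theorem determines exponents and gives no useful numerical bound at practical horizons.

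### 3.3 Comparison with Adam

Let $\Pi$ clip to $[-D,D]^d$. Starting from $m_0=v_0=0$, with $0/0=0$, projected Adam runs coordinatewise as
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\Big(1-\frac1T\Big)v_{t-1}+\frac{g_t^2}T,\qquad x_{t+1}=\Pi\Big(x_t-\frac{D}{\sqrt T}\frac{m_t}{\sqrt{v_t}}\Big).$$

**Theorem 3.** Under Assumptions 1a–4a, for every $\beta_1\in[0,1)$, the average $\bar x$ of $x_1,\dots,x_T$ satisfies
$$\mathbb Ef(\bar x)-f^*\le\frac C{(1-\beta_1)^2}\Big(\frac{LD^2}T+\frac{\sigma D}{(BT)^{\frac{p-1}p}}\Big).$$

These are the moment parameters for which Jin et al. (2026) prove suboptimal stationarity. Clipping and averaging do not explain the reversal, because Theorem 1 grants both to the sign method.

## 4 Matrix Sign Optimizers: Muon and Muonlight

### 4.1 Notations and Assumptions

Replace the sign in (1) by $\operatorname{msign}(U\Sigma V^\top)=UV^\top$, computed from the reduced SVD. Muon is the case $\kappa=0$. Muonlight, as stated by Yu et al. (2026a), is the case $\beta=\beta_2$, $\kappa=1/\beta_1$.

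**Assumptions 1b–3b** are Assumptions 1a–3a with two changes. The operator norm replaces $\|\cdot\|_\infty$, and $\operatorname{tr}(X^\top\mathbf LX)$ replaces $\|x\|_l^2$, where $\mathbf L\succ0$ and $\operatorname{tr}\mathbf L\le L$.

**Assumption 4b.** Either there is no noise, or some $\mathbf V\succ0$ with $\operatorname{tr}\mathbf V\le\sigma$ satisfies, given the past,
$$\mathbb E\big\|\mathbf V^{1/p-1}(G_t^b-\nabla f(X_t))\big\|_{S_p}^p\le\operatorname{tr}\mathbf V .$$

Here $S_p$ is the Schatten norm. For $p=2$ this is the matrix noise condition of Yu et al. (2026a) without its gradient-dependent term. For $p<2$ their condition implies ours, by Hölder's inequality.

### 4.2 Convergence Theory for Muon and Muonlight

**Theorem 4.** The bounds of Theorems 1 and 2 hold for the matrix method under Assumptions 1b–4b. On the hard instances, entrywise projected Adam satisfies the bound of Theorem 3.

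The proof is in Appendix C.

## 5 How the Sign Operator Fails

This section gives intuition only.

### 5.1 Noise Supplies Energy

Take $B=q=1$ and $\kappa=0$. The quantity $f(x_t)+\eta\|M_t\|_1$ behaves like an energy, which the factor $\beta$ slowly dissipates. Unbiased noise adds energy because the absolute value has a kink at zero: $k$ samples can take an empty buffer to size $\sigma k^{1/p}$.

The objective can absorb this buffer in another $k$ steps if it develops a slope $G\approx\sigma k^{1/p-1}$. Smoothness permits $G\approx L\eta k$, and reaching the minimizer requires $\eta\gtrsim D/T$. Balancing these relations makes $GD$ the noise term of $\mathcal E$. If the absorbed energy cancels all descent along a slope of size $G$, the excess loss stays near $GD$.

### 5.2 Oscillators Restore Convexity

The absorbing mechanism, which we call the *pump*, is a potential that switches on and off. It violates the convexity inequality between two iterates $r$ steps apart by an amount at most proportional to $r$.

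An oscillator of half-period $\tau\ge r$ contributes slack of order $r^2/\tau$ to that inequality. One oscillator per dyadic scale therefore contributes slack of order $r$, at logarithmic cost. We choose the pump's strength to equal the oscillators' dissipation. We also skew their waveform, so that the sign has mean zero while the gradient does not. This lets us place the minimizer far from the orbit.

## 6 Conclusion

On smooth convex problems, the best worst-case rate of constant-parameter sign methods is $\widetilde\Theta(T^{-\frac{p-1}{2p-1}})$, polynomially slower than that of projected Adam. Smoothness and a moment bound on the noise therefore cannot guarantee that they reach a lower loss. Our argument does not cover time-varying schedules or noise that is independent of the past.

## Appendix A. Analysis for SignSGD and Lion

### A.1 Preliminaries

Fix a tuning, and put $n=1/(1-\beta)$ and $R=D/\eta$. Let $N=T^{C_2}$, and let $\Lambda$ be the least power of two above $C_3\log T$. The absolute integers $C_2$ and then $C_3$ are taken sufficiently large. The constants $c,C$ below do not depend on them, so $\Lambda$ exceeds any such constant.

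**Lemma 1 (Taylor et al., 2017).** Finitely many triples $(x_a,g_a,f_a)$ in a Euclidean space are points, gradients and values of a convex function with $\mu$-Lipschitz gradient if and only if, for all ordered pairs,
$$Q(a,b):=f_b-f_a-\langle g_a,x_b-x_a\rangle\ge\frac{\|g_a-g_b\|^2}{2\mu}.$$

In every construction the noise has finite support, and its conditional law depends only on earlier noise values. It can therefore be attached to any objective. We first design runs using prescribed gradients. If $f$ interpolates those gradients along a run, induction shows that (1) applied to $f$ follows that run under the same noise.

**Lemma 2 (Arbitrary outputs).** Suppose such an instance has $f(x_t)-f^*\ge\epsilon$ for all $t\le T$ with probability at least $1/2$. Then every output rule has expected excess loss at least $\epsilon/48$ on some admissible instance with one more coordinate.

*Proof.* Take $f^*=0$ and fix $\varsigma=\pm1$. For every point $x$ visited in a successful run, use the triple $((x,0),(\nabla f(x),0),f(x))$. Add
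$$o=\Big((x_*,0),\ \big(0,-\tfrac{\varsigma\epsilon}{2D}\big),\ \tfrac\epsilon4\Big),\qquad *=\big((x_*,\varsigma D),\,0,\,0\big).$$
We apply Lemma 1 with smoothness weights $(2l,L)$. Pairs not involving $o$ inherit their inequalities from $f$. For a visited point $a$,
$$\min\{Q(a,o),Q(o,a)\}\ge\tfrac\epsilon4+\tfrac14\|\nabla f(x_a)\|_{1/l}^2,\qquad Q(o,*)=Q(*,o)=\tfrac\epsilon4 .$$
These suffice because $\epsilon\le f(x_1)\le2LD^2$ gives $\epsilon^2/(8LD^2)\le\epsilon/4$.

By convexity at $o$, the interpolant is at least $\epsilon/4$ whenever the last coordinate $v$ satisfies $\varsigma v\le0$. Divide the objective and noise by 3 to restore the smoothness budget. Successful runs give identical observations for both values of $\varsigma$. So for one of them the excess loss is at least $\epsilon/12$ with probability at least $1/4$. ∎

**Traps.** Give the coordinates positive weights $w_i$ of total at most $W$. Take gradients and norms with respect to $\langle x,y\rangle=\sum_iw_ix_iy_i$. A *trap* with parameters $(W,\mu,S,\Delta)$ consists of a convex $\mu$-smooth function and an oracle such that:

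- the initial point and a minimizer lie in $[-R,R]^d$;
- each coordinate of each sample's noise has conditional $L^p$ norm at most $S$;
- with probability at least $1/2$, method (1) with unit step and the given $q,\beta,\kappa$ has excess loss at least $\Delta$ at all $t\le T$.

The sign ignores positive coordinate factors. The function $\alpha f(x/\eta)$ has $l_i=\alpha\mu w_i/\eta^2$ and $\sigma_i=\alpha Sw_i/\eta$. Taking the largest admissible $\alpha$ turns a trap into an instance for Lemma 2 with
$$\epsilon=\frac\Delta{RW}\min\Big\{\frac{LD\eta}\mu,\ \frac{\sigma D}S\Big\},\tag{2}$$
where the second entry is omitted if $S=0$.

**Spikes.** For $0<\delta\le1$, an *$(A,\delta)$-spike* is the batch noise $A(Z-\delta)$ with $Z\sim\mathrm{Bin}(B,\delta/B)$. It is the average of $B$ i.i.d. variables $A(B\cdot\mathrm{Bernoulli}(\delta/B)-\delta)$. Each is centered and has $L^p$ norm at most $2|A|\delta^{1/p}B^{1-1/p}$. Also $\mathbb Ee^Z\le e^{2\delta}$.

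### A.2 Technical Lemmas

In A.2 and A.3 we assume
$$R\le2T,\qquad1-q\le2/R,\qquad\Lambda^{32}\le k\le R/\Lambda^{17},\tag{3}$$
where $k$ is a free parameter. A coordinate in $[-R,R]$ then moves by at most 3 per step.

A *group* is a set of $N$ equally weighted coordinates $u_{t,i}$ with independent noise, and $\operatorname{avg}$ is the mean over coordinates. We will average at most $CT^2$ quantities, each of variance at most $T^C$. By Chebyshev's inequality, all these averages are within $1/R$ of their expectations with probability at least $0.99$. We refer to this as *averaging*.

A run of a group is *tame* if, for all $i$ and all $t,s\le3T$,
$$|\xi_{t,i}|\le\Lambda^Ck,\qquad|\operatorname{avg}\xi_{t,i}|\le1/R,\qquad|\operatorname{avg}\xi_{t,i}u_{s,i}|\le\Lambda^Ck^2 .$$
Tameness is used only in Lemma 7.

**Lemma 3 (Steering).** Let $\kappa>k$, $k\le H\le R/20$ and $H':=\min(n,H)\le\Lambda^{13}\kappa$. Put $\omega=\pi/(32H)$, $\bar u_t=H\sin(\omega t+\varphi)$ and $a_t=\sin(\omega t+\varphi')$. Start a group at $\bar u_1$, with prescribed gradients $a_t+(u_{t,i}-\bar u_t)/H$. There is noise with $S\le2\Lambda^{14}B^{1-1/p}$ such that, with probability at least $0.9$, the run is tame and, for all $i$ and $t\le3T$,
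$$|u_{t,i}-\bar u_t|\le H/10,\qquad|\operatorname{avg}u_{t,i}-\bar u_t|\le1 .$$

*Proof.* Let $A=\Lambda^{14}$. We use $(\pm A,\delta)$-spikes with $\delta\in[\frac1{10},\frac34]$, so that $|\xi_t|\ge A/10$. The probability of $Z=0$ is at least $0.9$ at $\delta=\frac1{10}$ and below $\frac12$ at $\delta=\frac34$. By continuity and reflection, we can give $-\operatorname{sign}\xi_t$ any conditional mean in $[-0.8,0.8]$. Let $\zeta_t$ be $-\operatorname{sign}\xi_t$ minus that mean.

Fix a coordinate and put $\alpha=(1-H/n)_+$. Starting from $v_1=\nu_0=0$, define
$$\nu_t=\Big(1-\frac1{H'}\Big)\nu_{t-1}+\frac{v_t}H+\xi_t,\qquad v_{t+1}=\Big(1-\frac1H\Big)v_t+\zeta_t+\alpha\xi_t,\qquad e_t=v_t-\alpha\nu_{t-1}.$$
Substitution gives
$$\nu_t=\beta\nu_{t-1}+e_t/H+\xi_t,\qquad e_{t+1}=(1-1/H)e_t-\alpha v_t/H+\zeta_t .$$
Choose the conditional mean of $-\operatorname{sign}\xi_t$ to be
$$d_t=\bar u_{t+1}-q\bar u_t+(1-q-1/H)e_t-\alpha v_t/H,$$
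clipped to $[-0.8,0.8]$.

The increments $\xi_t,\zeta_t$ are conditionally centered and subexponential at scale $CA$. By Bernstein's martingale inequality, outside an event of probability $CNTe^{-c\Lambda}$, all coordinates satisfy at all times
$$|v_t|\le A\Lambda\sqrt H,\qquad|\nu_t|\le2A\Lambda\sqrt{H'} .$$
Since $H\ge\Lambda^{32}$, this gives $|e_t|\le3H/\Lambda$ and $|d_t|\le1/2$. So the clipping is inactive.

We claim that on this event $u_t=\bar u_t+e_t$ and $M_t=\nu_t+\sum_{s\le t}\beta^{t-s}a_s$. The last sum is at most $\min(n,2/\sin\omega)\le C\Lambda^{13}\kappa$ in absolute value. Inductively, $|M_{t-1}|\le CA\kappa/\Lambda$ and the prescribed gradient is at most 2 in absolute value. Hence
$$M_t+\kappa g_t=\beta M_{t-1}+(1+\kappa)g_t$$
has the sign of $\xi_t$. Then $u_{t+1}=qu_t+d_t+\zeta_t=\bar u_{t+1}+e_{t+1}$, which proves the claim.

Finally, $e_s$ is a linear combination of the $\xi_j$ and $\zeta_j$ with deterministic coefficients bounded by $C$. So $\mathbb Ee_s=0$, and $|\mathbb E\xi_te_s|\le CA^2$ by orthogonality of martingale increments. Averaging and the tail bound on $Z$ give the remaining assertions. ∎

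For the next two lemmas, suppose that
$$\min(n,R)>\Lambda^{13}\max(k,\kappa).\tag{4}$$
Let $m$ be the least power of two that is at least $\Lambda^5\max(k,\kappa)$. Let $P$ be the greatest power of two that is at most $\min(n,R)/\Lambda^5$. Then $P\ge\Lambda^2m$ and $\min(n,R)\ge\Lambda^7m$.

**Lemma 4 (Pump).** There are convex functions $h_t$ and numbers $\gamma_t$, both of period $32\Lambda m$ in $t$, and a group with prescribed gradients $h_t'(u_{t,i})$ and $S\le\Lambda^C(kB)^{1-1/p}$, such that:

(a) $h_t(0)=0$, $h_t'$ is $\frac1m$-Lipschitz, and $\sup|h_t'-h_s'|\le C\min(1,|t-s|/m)$.

(b) $|\gamma_t|\le C\Lambda^2$, and the mean $\bar\gamma$ over a period is at least $\Lambda^{-2}$.

(c) With probability at least $1/2$ the run is *good*. This means that it is tame and, for all $i$ and $t\le3T$,
$$|u_{t,i}|\le\Lambda^2m,\qquad|h_t'(u_{t,i})|\le2,\qquad|h_t(u_{t,i})|\le C\Lambda^2m,$$
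$$\big|\operatorname{avg}(h_{t+1}-h_t)(u_{t,i})+\gamma_t\big|\le C/m .$$

*Proof.* **Suppose $\kappa>k$.** Use Lemma 3 with $H=m$, $\bar u_t=m\sin\omega t$ and $a_t=\cos\omega t$. Set
$$h_t(u)=\frac{u^2}{2m}+(\cos\omega t-\sin\omega t)u,\qquad\gamma_t=-(h_{t+1}-h_t)(\bar u_t).$$
Then $\bar\gamma=\frac m2(\sin\omega+\cos\omega-1)\ge\frac1{50}$. The function $h_{t+1}-h_t$ is linear with slope $O(1/m)$, so Lemma 3 gives the other claims.

**Suppose $\kappa\le k$.** Start at $u=0$. Each cycle has local times $j=1,\dots,32\Lambda m$, begins with $M=0$ and $|u|\le3$, and has three stages.

*Launch.* While $j\le m$ and the buffer is zero, use the noise $\frac m4\beta^j(Z-Z')$. This is a difference of independent spikes with $\delta=1/m$. Once $\nu=Z-Z'\ne0$, stop the noise. The buffer then equals $\frac m4\beta^j\nu$, and the coordinate travels in direction $-\operatorname{sign}\nu$.

*Braking.* Let $\chi$ vanish on $(-\infty,0]$, with $\chi'(v)=\min(1,v/m)$ for $v\ge0$. For each pulse $a=1,\dots,\Lambda$ and each $j=10am+o$ with $0\le o\le m$, put
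$$h_j(u)=\beta^j\,\frac{\min(o,m-o)}m\,\chi\big(|u|-(10a-5)m\big).$$
At all other times $h_j=0$. This satisfies (a).

*Return.* At $j=11\Lambda m$, if $|u|>2$, make the observed gradient $e^{-\Lambda}\operatorname{sign}u$. At the first later step with $|u|\le2$, make it $-\beta M_{j-1}$. Each desired value $v$ is produced by a $(-ve^\Lambda,e^{-\Lambda})$-spike whose count is zero.

If $|\nu|>\Lambda$ or a return count is nonzero, that coordinate receives no further noise. The spike bound gives $S\le2(mB)^{1-1/p}$, as required.

Draw all counts in advance. Condition on all launch counts being at most $\Lambda$ and all return counts being zero. This event has probability at least $1-CNTe^{-\Lambda}$. It is a product event, so it preserves independence and the symmetry between $Z$ and $Z'$.

We now follow one cycle. Weight decay changes the distance traveled before the return by at most $(1-q)(11\Lambda m)^2\le m/4$. A traveling coordinate therefore has $j-2m\le|u_j|\le j+3$, which places it in the affine part of $\chi$ during each pulse. The weights $\min(o,m-o)/m$ sum to $m/4$, so each pulse lowers $|M_j|/\beta^j$ by exactly $m/4$.

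The term $\kappa g_j$ can stop or reverse the motion only in the final pulse, and only when $m-o\le2\kappa+1$. Indeed, with $v=m-o\le m/2$ steps left, the remaining weight is $v(v-1)/(2m)$, while $\kappa$ times the current weight is $\kappa v/m$. These few steps do not affect the position bounds.

After $|\nu|$ pulses the buffer is zero, and the coordinate rests where all later pulses vanish. A coordinate that is never launched feels no pulse. The return stage restores $M=0$ and $|u|\le3$.

Define $\gamma_j=-\mathbb E(h_{j+1}-h_j)(u_j)$ under our conditioning. The starting position $u_1$ of the cycle enters $|u_j|$ only through $-q^{j-1}u_1\operatorname{sign}\nu$. Given $|\nu|$ and the launch time, this term has mean zero. Since $\chi$ is affine there, $\gamma_j$ is the same in every cycle. Averaging gives (c).

Summation by parts over a cycle gives
$$\sum_j\gamma_j=\mathbb E\sum_j\big[h_j(u_j)-h_j(u_{j-1})\big].$$
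Outward steps increase $|u|$ by at least $1/2$, and $\beta^j\ge1/2$. So every pulse acting on a traveling coordinate contributes at least
$$\frac m{16}-\frac{3(2\kappa+2)^2}m\ge\frac m{20}.$$
Before conditioning, $\Pr(Z\ne Z')\ge1/m$, so a launch occurs with probability at least $1-1/e$. After conditioning it is still at least $1/2$. Hence $\bar\gamma\ge1/(1280\Lambda)\ge\Lambda^{-2}$. ∎

Call each power of two in $[m,P]$ a *level*.

**Lemma 5 (Oscillators).** Let $\tau$ be a level and $\omega=\pi/\tau$. On $2\tau$ coordinates of weight $1/(2\tau)$ there are deterministic gradients $g_t$ and an initial point whose iterates $y_t$ satisfy the following.

(a) For all $t\ge1$,
$$\|y_t\|_\infty\le C\tau,\qquad\|g_t\|_\infty\le C,\qquad\|g_{t+1}-g_t\|_\infty\le C/\tau,\qquad\operatorname{avg}g_t\ge c\tau/n .$$

(b) For $t>\tau$ both sequences have period $2\tau$. For $t,s>\tau$ and $r=s-t$,
$$\langle g_t,y_s\rangle=\frac{a_\tau\cos\omega r-b_\tau\sin\omega r}\omega,\qquad\frac12\le a_\tau\le2,\qquad0<b_\tau\le C\Big(\frac\kappa\tau+\frac\tau{\min(n,R)}\Big).$$

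*Proof.* For coordinate $j\in\{1,\dots,2\tau\}$ let $\varphi=\omega(t+j+\frac12)$ and
$$V_t=\frac{\sin\varphi+\frac12\sin^2\varphi}\omega .$$
This has the sign of $\sin\varphi$. Let $M^\circ$ be the periodic solution of $M^\circ_t+\kappa(M_t^\circ-\beta M^\circ_{t-1})=V_t$. It is obtained by dividing the Fourier coefficient at each frequency $\omega'\in\{0,\pm\omega,\pm2\omega\}$ by $1+\kappa(1-\beta e^{-\mathrm i\omega'})$, which has modulus at least 1. Prescribe
$$\rho_t=1-(1-t/\tau)_+^2,\qquad M_t=\rho_tM^\circ_t,\qquad g_t=M_t-\beta M_{t-1}.$$

Then $M_0=0$. The sequence $M_t$ and its first and second differences are $O(\tau)$, $O(1)$ and $O(1/\tau)$. Since $\tau\le n$, the upper bounds on $g_t$ follow. Moreover,
$$\operatorname{avg}g_t=\frac{\rho_t-\rho_{t-1}+\rho_{t-1}/n}{4\omega(1+\kappa/n)}\ge\frac{c\tau}n,$$
because $\rho_t-\rho_{t-1}\ge1/\tau$ for $t\le\tau/2$, and $\rho_{t-1}\ge3/4$ afterwards.

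For $t>\tau$ the update is $y_{t+1}=qy_t-\operatorname{sign}\sin\varphi$. It has a unique solution with $y_{t+\tau}=-y_t$. That solution is bounded by $\tau$ and depends only on $t+j$. Choose $y_1$ by running the update backwards from this solution at time $\tau+1$. Since $q^{-\tau}\le2$, we obtain (a).

For (b), $y$ contains only odd harmonics, while $g$ contains only harmonics $0,\pm1,\pm2$. So only the first harmonic contributes to the inner product. The first harmonic of $\operatorname{sign}\sin\varphi$ is $2c_\tau\sin\varphi$, where $c_\tau=1/(\tau\sin\frac\omega2)\in[\frac2\pi,1]$. The complex amplitudes of $y$ and $g$ are therefore
$$\frac{2c_\tau}{q-e^{\mathrm i\omega}}\qquad\text{and}\qquad\frac1\omega\Big(\kappa+\frac1{1-\beta e^{-\mathrm i\omega}}\Big)^{-1}.$$
This gives the formula in (b), with $a_\tau+\mathrm ib_\tau=c_\tau/Y$ and
$$Y=(q-e^{\mathrm i\omega})\Big(\kappa+\frac1{1-\beta e^{\mathrm i\omega}}\Big)=1+\kappa(q-e^{\mathrm i\omega})-\frac{1-q+(1-\beta)e^{\mathrm i\omega}}{1-\beta e^{\mathrm i\omega}} .$$
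Since $|1-\beta e^{\mathrm i\omega}|\ge\sin\omega$, we have $|Y-1|\le C(\kappa/\tau+\tau/\min(n,R))\le C\Lambda^{-5}$. Finally,
$$\operatorname{Im}Y=-\Big(\kappa+\frac{1-q\beta}{|1-\beta e^{\mathrm i\omega}|^2}\Big)\sin\omega<0,$$
so $b_\tau>0$. ∎

### A.3 Construction of the Traps

**Proposition 6.** Under (3) there is a trap with
$$W\le\Lambda,\qquad\mu\le C/k,\qquad S\le\Lambda^C(kB)^{1-1/p},\qquad\Delta\ge R/\Lambda^6 .$$
Its noise is confined to at most two groups. The minimizer is constant on each group, and both are tame on some successful run.

*Proof.* One of the following three cases applies.

**Case 1: $n\le\Lambda^{13}k$.** Use one group of total weight 1, started at zero. Let $f=\operatorname{avg}F(u_i)$, where $F'(u)=\min\{1,2(u+R)/R\}$. The minimizer is $-R$. On $[-R/2,\infty)$ the slope is 1 and the excess loss is at least $R/4$.

Prescribe the gradient 1. Put $\delta=1/(\Lambda^2n)$ and $J=\lceil\Lambda n\rceil$. Apply a $(2/\delta,\delta)$-spike when $u<0$, and no noise otherwise. The observed gradient is then $-1+2Z/\delta$ or $1$, respectively.

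Draw the counts in advance. Outside an event of probability $CNTe^{-\Lambda}$, each coordinate's counts sum to at most $\Lambda$ in every window of $10\Lambda J$ steps. Then $|M_t|\le T^C$, while $\beta^J\le e^{-\Lambda}$. So after $J$ consecutive observations equal to $-1$ the coordinate moves up, and after $J$ equal to $1$ it moves down.

Among $10\Lambda J$ consecutive steps below zero, all but $(\Lambda+1)J$ would go up by at least 1. The others go down by at most 1. An excursion starts at $u\ge-1$, so it cannot last longer than $10\Lambda J$ steps. Excursions above zero last at most $2J+2$ steps. Thus $|u|\le\Lambda^3n\le R/2$ throughout. These bounds and averaging also give tameness.

**Case 2: $\kappa>k$ and $\min(n,R)\le\Lambda^{13}\kappa$.** Let $H=R/20$ and $f(x)=\|x\|^2/(2H)$ on two groups, each of total weight 1. Apply Lemma 3 with $\varphi=\varphi'=0$ on one group and $\varphi=\varphi'=\pi/2$ on the other. At every time, all coordinates of one group have modulus at least $0.6H$. The excess loss is therefore at least $H/6$.

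**Case 3: condition (4) holds.** Use one oscillator $(y^\tau,g^\tau)$ per level. Add the pump, with total weight
$$w=\frac1{\bar\gamma}\sum_\tau b_\tau\le C\Lambda^{-3}.$$

Add also one coordinate $z$ of weight 1, which handles the initial transient. It carries the convex potential $\psi$ that vanishes on $[6P,\infty)$ and has
$$\psi''(z)=\frac{C_1}{m+z}\,\mathbf 1_{[0,6P]}(z).$$
Here $C_1$ is a large absolute constant. Start at $z_1=0$. The buffer of $z$ stays negative, so $z_{t+1}=qz_t+1$. Thus $z_t\le t$ is nondecreasing, with increments at least $0.9$ up to time $6P$.

*The data.* Put $E_t^\tau=-b_\tau t$ for $t>\tau$. For $t\le\tau$, define $E^\tau_t$ backwards by $E^\tau_{t+1}-E^\tau_t=\langle g^\tau_t,y^\tau_{t+1}-y^\tau_t\rangle$. Write $\bar h_t(u)=\operatorname{avg}h_t(u_i)$ and $\Gamma_t=\sum_{j<t}\gamma_j$.

Take one data point for every $t\le T$ and every pump position $u$ reached at time $t$ in a good run. It has the designed position and gradient, and the value $\psi(z_t)+\Phi(t,u)$, where
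$$\Phi(t,u)=\sum_\tau E^\tau_t+w\big(\bar h_t(u)+\Gamma_t\big).$$
The choice of $w$ cancels the terms linear in $t$. Hence $|\Phi|\le CP$ always. For $t>P$, $\Phi$ has period $2P$ in $t$ and $|\Phi|\le Cm$.

Add a point $*$ with gradient zero. Its level-$P$ coordinates equal $-R$, its $z$-coordinate is $6P$, and its other coordinates are zero. Its value is $-2\Delta$, where $\Delta=c_1P(1+R/n)$ and $c_1$ is a small absolute constant. Note that $\Delta\ge R/\Lambda^6$.

For an ordered pair of data points, write $Q=Q_\psi+Q^\circ$, where $Q_\psi$ is the contribution of $z$. Let $G$ be the gradient difference outside $z$. We always have $\|G\|^2\le C\Lambda\le\Delta/m$. Since $\psi$ is convex and $(C_1/m)$-smooth, Lemma 1 applies with $\mu=C/m$ once we prove
$$Q^\circ+\tfrac12Q_\psi\ge cm\|G\|^2 .\tag{5}$$

*Estimates for a pair $(t,u),(s,u')$.* Put $r=s-t$, $t_-=\min(t,s)$, $t_+=\max(t,s)$ and $\ell(r)=\min(r^2/m,|r|)$. Level $\tau$ contributes
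$$Q^\tau=E^\tau_s-E^\tau_t-\langle g^\tau_t,y^\tau_s-y^\tau_t\rangle .$$
If $\tau<t_-$, Lemma 5(b) gives, with $\omega=\pi/\tau$,
$$Q^\tau=a_\tau\frac{1-\cos\omega r}\omega+b_\tau\frac{\sin\omega r-\omega r}\omega\ge\frac{1-\cos\omega r}{2\omega}-Cb_\tau\ell(r).\tag{6}$$

At all times, $E^\tau_{j+1}-E^\tau_j=\langle g_j^\tau,y^\tau_{j+1}-y^\tau_j\rangle+O(1/\tau)$. Summing and using Lemma 5(a) gives $|Q^\tau|\le Cr^2/\tau$. Since $|E_j^\tau+b_\tau j|\le C\tau$, we also have $|Q^\tau|\le C\tau+b_\tau|r|$. Use the first bound for $\tau\ge|r|$ and the second otherwise. The geometric sums give
$$\sum_{\tau\ge t_-}Q^\tau\ge-\frac{Cr^2}{m+t_+}-C\Lambda^{-5}\ell(r).$$

The pump contributes $w(Q_h+J)$. Here $Q_h$ is the quantity $Q$ for the fixed convex function $\bar h_t$ at $u,u'$, so
$$Q_h\ge\frac m2\operatorname{avg}|h_t'(u_i)-h_t'(u_i')|^2,\qquad J=\bar h_s(u')-\bar h_t(u')+\Gamma_s-\Gamma_t .$$
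Up to sign, $J$ is the sum over $t_-\le j<t_+$ of $(\bar h_{j+1}-\bar h_j)(u')+\gamma_j$. Each term is $O(\Lambda^2)$. Let $(u_j)$ be a good run with $u_s=u'$. Then $\|u_j-u'\|_\infty\le3|r|$, so Lemma 4(a,c) shows that each term is also $O(|r|/m)$. Thus $|J|\le C\Lambda^2\ell(r)$. This bound does not involve $u$.

Combining these estimates,
$$Q^\circ\ge wQ_h+\sum_{\tau<t_-}\frac{\tau}{2\pi}\Big(1-\cos\frac{\pi r}\tau\Big)-\frac{C\ell(r)}\Lambda-\frac{Cr^2}{m+t_+}\mathbf 1\{t_-\le P\}.\tag{7}$$
Lemmas 4(a) and 5(a) also give
$$m\|G\|^2\le4wQ_h+Cm\sum_\tau\min(1,r^2/\tau^2)\le4wQ_h+C\ell(r).\tag{8}$$
If $|r|\le P$, let $\tau(r)$ be the least level that is at least $|r|$. Then $\tau(r)\le2\max(m,|r|)$, so its term in (7), when present, is at least $\ell(r)/(2\pi)$.

*Verification of (5).* There are four kinds of pairs.

1. **$t_->P$.** Shifting $t$ by $2P$ in the formulas above changes $wJ$ and $r\sum_\tau b_\tau$ by equal amounts. All other terms of $Q^\circ$ and $G$ are periodic. We may therefore evaluate (6) and $J$ with $|r|\le P$, and the shifted time lies in $[1,3T]$. The level $\tau(r)$ and (8) give (5).

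2. **$t_-\le P$ and $t_+\le6P$.** Here $Q_\psi\ge cC_1r^2/(m+t_+)$. For large $C_1$, half of this absorbs the last term of (7) and leaves a surplus $r^2/(m+t_+)$. If $|r|\le P$ and $\tau(r)<t_-$, that level supplies $c\ell(r)$. Otherwise $m+t_+\le C\max(m,|r|)$, and the surplus supplies $c\ell(r)$. Apply (8).

3. **$t_-\le P$ and $t_+>6P$.** One $z$-value is at most $P$ and the other is at least $5P$. So $Q_\psi\ge cC_1P$ in either order. The bounds on values, positions and gradients give $Q^\circ\ge-CP$ and $m\|G\|^2\le P$. This proves (5) for large $C_1$.

4. **Pairs involving $*$.** We have $Q^\circ(*,t)=2\Delta+\Phi$ and
$$Q^\circ(t,*)=-2\Delta-\Phi+\sum_\tau\langle g_t^\tau,y_t^\tau\rangle+R\operatorname{avg}g_t^P+w\operatorname{avg}\big(h_t'(u_i)u_i\big).$$
If $t>P$, then $Q^\circ(*,t)\ge2\Delta-Cm$ and $Q^\circ(t,*)\ge-2\Delta+P/(2\pi)+cRP/n-Cm$. Both are at least $\Delta$ for small $c_1$. If $t\le P$, these bounds worsen by at most $CP$, which $\frac12Q_\psi\ge cC_1P$ absorbs. In all cases the left side of (5) is at least $\Delta\ge m\|G\|^2$.

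Lemma 1 now yields the function. The point $*$ has zero gradient, so it is a global minimizer. By the fourth case, every good run has excess loss at least $\Delta$ at all $t\le T$. ∎

**Lemma 7 (Noiseless trap).** If (3) holds with $k=\Lambda^{32}$, there is a trap with $S=0$, $W,\mu\le\Lambda^C$ and $\Delta\ge R/\Lambda^6$.

*Proof.* Fix a tame successful run from Proposition 6. For some $E\le\Lambda^C$ it satisfies
$$\|\xi_t\|\le E,\qquad|\langle\xi_t,x_s-x_t\rangle|\le E\qquad(t\le T,\ s\in\{1,\dots,T,*\}).$$
We make the observed gradients into true gradients, and add coordinates to repair convexity.

For each $j=2,\dots,\Lambda$, take one coordinate for each of the $2j$ shifts of a square wave $\varsigma_t\in\{\pm1\}$ with half-period $j$. Prescribe
$$M_t=\varsigma_t(\Lambda^{-4}+\beta^{t-t'}),$$
where $t'$ is the last switching time in $[1,t]$. Omit the second term if there is no such time. Then $g_t=M_t-\beta M_{t-1}$ has sign $\varsigma_t$. Its modulus lies in $[1,3]$ at switching times and is at most $\Lambda^{-4}$ otherwise.

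The update is therefore $v_{t+1}=qv_t-\varsigma_t$. Start on its solution with $v_{t+j}=-v_t$. Then $|v_t|\le j$, and each step moves by at least $1/2$ in direction $-\varsigma_t$. At a switching time $t$, we have $\varsigma_t(v_t-v_s)\ge0$ for all $s$. This quantity is at least $1/2$ if $s\not\equiv t\pmod{2j}$, and also if $v_s$ is replaced by $v_*=0$.

For each $j$, some coordinate switches at time $t$. Since $\operatorname{lcm}(2,\dots,\Lambda)\ge2^{\Lambda/2}>T$, summing over the new coordinates gives
$$\sum g_t(v_t-v_s)\ge\frac12-\frac4\Lambda\ge\frac14\qquad(s\ne t).$$

Give each new coordinate weight $4(E+1)$, and keep the old function values. Let $Q_f$ denote $Q$ for the old function. Every pair starting at a time $t$ now has $Q\ge Q_f+1$. Pairs starting at $*$ have $Q=Q_f\ge\Delta\ge1$. Squared gradient differences are at most $CQ_f+\Lambda^C$. So Lemma 1 applies with $\mu\le\Lambda^C$. ∎

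### A.4 Proof of Theorem 1

By Lemma 2, it suffices to bound the excess loss of all iterates from below.

**Small steps or strong weight decay.** Suppose $R>2T$ or $1-q>2/R$. Take $x_1=0$ and $f(x)=\frac L2(x-D)^2$. Then $|x_t|\le\eta\min\{T,1/(1-q)\}\le D/2$, so the excess loss is at least $LD^2/8$.

**Large steps.** Suppose $R<\Lambda^{49}$. Let $x_1=h=\min(D,\eta/2)$, and let $f'(x)$ be $Lx$ clipped to $[-Lh,Lh]$. By induction, $x_t$, $g_t$ and $M_t$ have the same alternating sign, with $|M_t|\le Lh$ and $h\le|x_t|\le\eta-qh$. The last bound is preserved because $|x_{t+1}|=\eta-q|x_t|$ and $\eta\ge(1+q)h$. The excess loss is at least $Lh^2/2\ge LD^2/\Lambda^C$.

**All other tunings.** Put
$$\theta=\min\Big\{1,\ \Big(\frac\sigma{LD}\Big)^{\frac p{2p-1}}(BT)^{-\frac{p-1}{2p-1}}\Big\},$$
so that $\mathcal E\le LD^2(1/T+\theta)$.

If $\theta<1/T$, Lemma 7 and (2) give $\epsilon\ge LD\eta/\Lambda^C$. This suffices because $\eta\ge D/(2T)$.

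If $\theta\ge1/T$, take $k=\max\{\Lambda^{32},\theta R/\Lambda^{17}\}$. Then (3) holds, $\eta k\ge\theta D/\Lambda^{17}$ and $k\le\Lambda^{32}\theta T$. Proposition 6 and (2) give
$$\epsilon\ge\Lambda^{-C}\min\big\{LD^2\theta,\ \sigma D(\theta TB)^{1/p-1}\big\}=\Lambda^{-C}LD^2\theta .$$

All dimensions are polynomial in $T$. Finally, consider clipping. It does not affect the first two arguments. In a successful run of a trap, only $z$ can leave $[-R,R]$, and clipping it at $R\ge6P$ preserves every property we used. ∎

### A.5 Proof of Theorem 2

For scalars, $|X+Y|^p+|X-Y|^p\le2|X|^p+2|Y|^p$. If $\mathbb E[Y\mid X]=0$, Jensen's inequality then gives
$$\mathbb E|X+Y|^p\le\mathbb E|X|^p+2\,\mathbb E|Y|^p .\tag{9}$$
Applying (9) coordinatewise, for deterministic weights $\alpha_s\ge0$ that sum to 1,
$$\mathbb E\Big\|\sum_s\alpha_s\xi_s\Big\|_1\le2\sigma\big(\max_s\alpha_s/B\big)^{1-1/p}.\tag{10}$$

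Take $\gamma=2\log T/T$, $q=1-\gamma$, $\eta=\gamma D$ and $n=\max(1,\theta T)$. The iterates stay in $[-D,D]^d$, where the excess loss is at most $2LD^2$. We may therefore assume $\theta\le1/2$, so that $n\le T/2$.

Normalize $M_t+\kappa g_t$ to a weighted average $\hat m_t$ of $g_1,\dots,g_t$. For $t\ge T/2$, its largest weight is at most $6/n$ and its mean lag is at most $n$. Assumptions 1a and 2a give $\|\nabla f(x)-\nabla f(x')\|_1\le L\|x-x'\|_\infty$. Hence
$$\mathbb E\|\hat m_t-\nabla f(x_t)\|_1\le C\sigma(nB)^{1/p-1}+2\gamma nLD .$$

The point $-D\operatorname{sign}\hat m_t$ minimizes $\langle\hat m_t,\cdot\rangle$ over the box. Smoothness and convexity therefore give
$$f(x_{t+1})-f^*\le(1-\gamma)(f(x_t)-f^*)+2\gamma D\|\hat m_t-\nabla f(x_t)\|_1+2\gamma^2LD^2 .$$
Unrolling from $t=\lceil T/2\rceil$,
$$\mathbb Ef(x_{T+1})-f^*\le C\Big(\frac{LD^2}T+\sigma D(nB)^{1/p-1}+\gamma nLD^2\Big)\le C\mathcal E\log T.\qquad∎$$

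## Appendix B. Analysis for Adam

We prove Theorem 3 by the standard AdaGrad argument, treating momentum as in Alacaoglu et al. (2020).

Fix a coordinate. Put $G_t=(\sum_{s\le t}g_s^2)^{1/2}$ and $w_t=\sqrt{Tv_t}$. Since $(1-1/T)^T\ge1/4$, we have $w_t\ge G_t/2$. We also have
$$\sum_t\frac{g_t^2}{G_t}\le2G_T,\qquad w_t^2-w_{t-1}^2\le g_t^2,\qquad m_t^2\le(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}g_s^2 .$$
It follows that $\sum_t(w_t-w_{t-1})_+\le4G_T$ and $\sum_tm_t^2/w_t\le4G_T$.

Projection is nonexpansive, so
$$m_t(x_t-x_*)\le\frac{w_t}{2D}\big[(x_t-x_*)^2-(x_{t+1}-x_*)^2\big]+\frac{Dm_t^2}{2w_t}.$$
Summing gives $\sum_tm_t(x_t-x_*)\le10DG_T$. Summation by parts gives
$$\sum_t(m_t-m_{t-1})(x_t-x_*)\le2D|m_T|+D\sum_t\frac{m_t^2}{w_t}\le6DG_T .$$
Since $g_t=m_t+\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$, we obtain $\sum_tg_t(x_t-x_*)\le10DG_T/(1-\beta_1)$.

Let $\mathcal G=\mathbb E\sum_t(f(x_t)-f^*)$, and sum over coordinates. Bound the noise part of $G_T$ using $\|\cdot\|_2\le\|\cdot\|_p$ and (9). Bound the gradient part using Cauchy–Schwarz and $\|\nabla f\|^2_{1/l}\le2(f-f^*)$. Unbiasedness and convexity yield
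$$\mathcal G\le\frac{10D}{1-\beta_1}\Big(2\sigma B^{1/p-1}T^{1/p}+\sqrt{2L\mathcal G}\Big).$$
Solving for $\mathcal G$ and applying Jensen's inequality proves the theorem. ∎

## Appendix C. Analysis for Muon and Muonlight

**Lower bound in Theorem 4.** Take an instance from Theorem 1. Put $F(X)=f(X_{11},\dots,X_{dd})$, and place the initial point and the noise on the diagonal. All iterates and buffers remain diagonal, and the matrix sign acts on them entrywise. The matrix method therefore coincides with (1), and entrywise Adam coincides with vector Adam.

Assumptions 1b–3b hold with $\mathbf L=\operatorname{diag}(l)$. If $\sigma>0$, the slack left by Lemma 2 lets us take all $\sigma_i>0$. Assumption 4b then holds with $\mathbf V=\operatorname{diag}(\sigma_i)$, because
$$\sum_i\sigma_i^{1-p}\,\mathbb E|g^b_{t,i}-\nabla_if(x_t)|^p\le\sum_i\sigma_i .$$

**Upper bound in Theorem 4.** McCarthy (1967) proved that, for $1\le p\le2$,
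$$\|X+Y\|_{S_p}^p+\|X-Y\|_{S_p}^p\le2\|X\|_{S_p}^p+2\|Y\|_{S_p}^p .$$
So (9) holds in $S_p$. Hölder's inequality gives $\|A\|_*\le(\operatorname{tr}\mathbf V)^{1-1/p}\|\mathbf V^{1/p-1}A\|_{S_p}$, where $\|\cdot\|_*$ is the nuclear norm. Together these prove (10) in the nuclear norm.

By Assumptions 1b and 2b, the gradient is $L$-Lipschitz from the operator norm to the nuclear norm. Also, $-D\operatorname{msign}(A)$ minimizes $\langle A,\cdot\rangle$ over the operator-norm ball of radius $D$. The proof in A.5 therefore applies with these two norms in place of $\|\cdot\|_\infty$ and $\|\cdot\|_1$. ∎
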